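\documentclass[10pt, conference, onecolumn]{IEEEtran}

\usepackage{amsfonts, amssymb, amsmath, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{pf}{\par\smallskip{\it Proof:}}{ $\Box$\par\medskip}

\begin{document}

\title{Loss of Reliability\\ under Natural Type Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural type selection adapts the input distribution of a random code of rate $R$ to an unknown discrete memoryless channel, by driving an update exponent at a threshold $T>R$ down to zero. Its original analysis assumes that communication stays reliable on the way. We show that this can fail. Take any finite list of non-degenerate additive-noise channels on a common alphabet, with capacities below $T$ and strictly decreasing correct-decoding exponents at $T$. We construct one channel, of capacity above $T$, on which the iterations start from the uniform input and imitate the channels of the list in turn. As a result, on large enough alphabets, an arbitrarily small change of the channel can make the scheme exchange a reliable code for one with almost zero mutual information, before it recovers.

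We also find when this is impossible. For alphabets of size at most $k$, the largest initial update exponent that guarantees mutual information above $R$ at every iteration is asymptotic to $\big(T\log(T/R)-T+R\big)/\log k$ as $k\to\infty$. The results hold for both the conference and the journal version of the iteration of Tridenski and Zamir. For the former, with a universal decoder and blocklength tending to infinity, the stochastic scheme itself suffers the outage.
\end{abstract}

\section{Introduction} \label{Intro}

A transmitter communicates at a constant rate $R$ through a discrete memoryless channel $P(y\,|\,x)$, with a random block code drawn i.i.d. from a distribution $Q(x)$. From time to time the channel changes, and $Q$ has to follow it. Tridenski and Zamir \cite{TZ18} proposed to do this with one feedback bit per block. The receiver tests the joint type of the decoded codeword and the received block against a threshold $T>R$. If the test is passed, both sides adopt the type of the codeword as the new $Q$. For long blocks the updates become a deterministic iteration, along which the exponent of the probability of an update never increases. Once this {\em update exponent} is zero, the mutual information is at least $T$, and the rate $R$ is safe.

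This mechanism, natural type selection, comes from lossy source coding \cite{ZamirRose01}, where it simulates the Blahut algorithm \cite{Blahut72}. For channels, it is shown in \cite{TZ18} that the update exponent tends to zero if $T$ is below the capacity $C$ and the trajectory meets three technical conditions. The journal version \cite{TZ20} uses another test, whose iteration minimizes the correct-decoding exponent. Tridenski, Somekh-Baruch and Zamir \cite{TSZ20} proved that this second iteration converges to the optimum from every positive $Q$. Related algorithms are compared in \cite{JO22}.

These results describe the end of the adaptation, but messages are sent throughout. In \cite[Sec.~V]{TZ18} it is taken as a basic assumption that an update exponent which starts below the error exponent stays below it. The assumption is natural, since the Blahut algorithm for capacity improves the mutual information at every step. We know of no earlier work that proves or refutes it.

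We show that it can fail, even when all the conditions of the convergence theorems hold. Both iterations can be made to imitate any list of non-degenerate additive-noise channels of capacity below $T$, provided only that the exponent strictly decreases along the list (Theorem~\ref{thmMain}). In this sense the known monotonicity cannot be improved. Three output letters suffice for a loss of reliability, and with large alphabets the mutual information can fall from almost $T$ to almost zero (Corollary~\ref{corLoss}). We then find the largest initial exponent that rules out such a loss, with the exact constant as the alphabet size grows (Theorem~\ref{thmSharp}).

The construction uses groups of input letters that take over from one another, as along a heteroclinic chain in replicator dynamics \cite{HS98}. Its main point is that the successive periods of dominance become rapidly {\em shorter}. Constructions that prescribe the behavior of an algorithm are known elsewhere, e.g. \cite{GPS96}, \cite{BP22}. Our lower bound uses the method of Bennett \cite{Bennett62}. It is related to the bound of Reeb and Wolf \cite{RW15} on divergence in terms of an entropy difference, whose extremal distributions also have two levels.

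Section~\ref{Scheme} recalls the scheme. Section~\ref{Type} shows that it can follow the deterministic iteration even when decoding is unreliable. Section~\ref{Iterations} contains the construction, and Section~\ref{Safety} the sharp threshold. Section~\ref{Discussion} discusses the scope of the results.

\section{Adaptation scheme} \label{Scheme}

The alphabets ${\cal X}$ and ${\cal Y}$ are finite, every output letter is reachable, and $0<R<T$. Logarithms are natural unless stated otherwise. A joint distribution $U(x,y)$ has marginals $U_x$, $U_y$ and mutual information $I(U)$. For a conditional distribution $\Phi(x\,|\,y)$ and any $Q$,
\begin{equation} \label{eqGamma}
\Gamma_\Phi(U) \,\triangleq\, \sum_{x,\,y} U(x,y)\log\frac{\Phi(x\,|\,y)}{U(x)} \;\leq\; I(U) \;\leq\; D(U\,\|\,Q\times U_y).
\end{equation}
The function $\Gamma_\Phi$ is concave. We write $E_r(R,Q)$ for the i.i.d. random coding error exponent \cite{Gallager}, which is positive exactly when $R<I(Q\circ P)$.

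The state of the scheme of \cite{TZ18} is a pair $(Q,\Phi)$. A codebook of $\lceil e^{nR}\rceil$ words of length $n$ is drawn i.i.d. from $Q$, and carries independent uniform messages until the next update. Let $\hat r$ be the joint type of the decoded codeword and the received block. If $\Gamma_\Phi(\hat r)\geq T$, the receiver requests an update. It replaces $(Q,\Phi)$ by $(\hat r_x,\hat r_{x|y})$, the transmitter replaces $Q$ by the type of the word it sent, and a new codebook is drawn. The decoder is left open in \cite{TZ18}. We use the channel-independent decoder of \cite{TZ20}, which maximizes the metric $D(\hat r\,\|\,Q\times\hat r_y)$ over the codebook and attains $E_r(R,Q)$.

We treat two iterations together. {\em Iteration A}, from \cite{TZ18}, and {\em iteration B}, from \cite{TZ20}, \cite{TSZ20}, compute
\begin{align}
\text{A:}\quad \hat E_l \,&=\, \min_{U:\;\Gamma_{\Phi_l}(U)\,\geq\, T} D(U\,\|\,Q_l\circ P), \label{eqA}\\
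\text{B:}\quad \hat E_l \,&=\, E_c(T,Q_l) \,\triangleq\, \min_{U}\Big\{D(U\,\|\,Q_l\circ P)+\big|T-D(U\,\|\,Q_l\times U_y)\big|^+\Big\}. \label{eqB}
\end{align}
The minimizer $U^*$ gives $Q_{l+1}=U^*_x$ and, in A, also $\Phi_{l+1}=U^*_{x|y}$. In both cases $\hat E_l$ is non-increasing, by \cite[Lemma~1]{TZ18} and \cite[Sec.~III]{TSZ20}. Together with (\ref{eqGamma}), this gives
\begin{equation} \label{eqMono}
E_c(T,Q_l)\,\leq\,\hat E_l\,\leq\,\hat E_0 .
\end{equation}
Let $\rho_l$ be the Lagrange multiplier of (\ref{eqA}). The three conditions of \cite[Theorem~1]{TZ18} are
\begin{equation} \label{eqCond}
\limsup_{l\to\infty}\rho_l<1,\qquad \liminf_{l\to\infty}Q_l(x)>0\;\;\forall x,\qquad \liminf_{l\to\infty}\Phi_l(x\,|\,y)>0\;\;\text{if } P(y\,|\,x)>0 .
\end{equation}

\section{Evolution of a type} \label{Type}

The passage from the scheme to iteration A in \cite[Proposition~1]{TZ18} requires the update exponent to be below the error exponent. This is the inequality we are going to violate, so we first replace it by one that the iteration preserves.

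Call a state {\em regular} if $Q>0$, $\Phi(x\,|\,y)>0$ whenever $P(y\,|\,x)>0$, and $\Gamma_\Phi(U)>T$ for some $U\ll Q\circ P$. At a regular state the multiplier of (\ref{eqA}) is finite, so the unique minimizer has the support of $Q\circ P$ \cite[Lemma~3]{TZ18}.

\medskip
\begin{prop} \label{propType}
{\em Let all the states of iteration A be regular, and let $\hat E_0<\min\{R,\,T-R\}$. Fix $l$ and $\delta>0$. With probability tending to one as $n\to\infty$, the first $l$ updates are made on correctly decoded blocks, the resulting state is within $\delta$ of $(Q_l,\Phi_l)$, and it is kept for at least $e^{n(\hat E_l-\delta)}$ blocks. If $I(Q_l\circ P)<R$, the error probability of the code used in this state tends to one in probability.}
\end{prop}

\begin{pf}
By induction, it is enough to analyze one step from an arbitrary sequence of states $(Q^n,\Phi^n)\to(Q_l,\Phi_l)$. The functions $\Gamma_{\Phi^n}$ and $D(\cdot\,\|\,Q^n\circ P)$ converge uniformly on $\{U\ll Q_l\circ P\}$. Let $r$ be the true joint type of a block, and ${\cal G}=\{\Gamma_{\Phi^n}(r)\geq T\}$. Let ${\cal B}$ be the event that some wrong codeword has metric at least $T$, or that ${\cal G}$ occurs with $\|r-U^*\|\geq\delta$. By (\ref{eqGamma}), outside ${\cal B}$ an update occurs exactly when ${\cal G}$ does, and then the decoding is correct.

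Averaged over codebooks, the first part of ${\cal B}$ has probability at most $(n+1)^{|{\cal X}||{\cal Y}|}e^{-n(T-R)}$, where $T-R>\hat E_l$. The second part also has an exponent above $\hat E_l$, by the method of types and the uniqueness of $U^*$. The exponent of ${\cal G}$ is at least $\hat E_l$. So, by Markov's inequality, there is $\zeta>0$ such that the codebook satisfies, with probability tending to one,
\begin{displaymath}
\Pr({\cal B})\leq e^{-n(\hat E_l+2\zeta)},\qquad \Pr({\cal G}\cup{\cal B})\leq e^{-n(\hat E_l-\delta/2)} .
\end{displaymath}

By regularity and concavity, there is $\tilde U$ near $U^*$ with $\Gamma_{\Phi_l}(\tilde U)>T$ and $D(\tilde U\,\|\,Q_l\circ P)<\min\{R,\,\hat E_l+\zeta\}$. Take types $\tilde r\to\tilde U$ with $\tilde r\ll\tilde U$. The number of codewords of type $\tilde r_x$ is binomial with an exponentially large mean, so it exceeds half its mean with probability tending to one. In that case $\Pr({\cal G})\geq e^{-n(\hat E_l+\zeta)}$ for large $n$.

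Given the codebook, the blocks are i.i.d. The first block in ${\cal G}\cup{\cal B}$ therefore lies in ${\cal B}$ with probability at most $e^{-n\zeta}$, and it comes before time $e^{n(\hat E_l-\delta)}$ with probability at most $e^{-n\delta/2}$. Since $\delta$ is arbitrary and $U^*_y>0$, the next state converges in probability to $(Q_{l+1},\Phi_{l+1})$.

Finally, let $I(Q_l\circ P)<R'<R$. The ensemble probability of correct decoding is at most $e^{-n(R-R')}$ plus the probability that the information density of the block exceeds $nR'$. The latter vanishes by Chebyshev's inequality.
\end{pf}

\section{Trajectories of iterations} \label{Iterations}

Our channels have output alphabet $\mathbb{Z}_m$. An input letter is a pair $(j,a)$, consisting of a {\em mode} $j$ and a symbol $a\in\mathbb{Z}_m$, and
\begin{equation} \label{eqChannel}
P(y\,|\,j,a)\,=\,\mu_j(y-a).
\end{equation}
Each noise distribution $\mu_j$ is either strictly positive and non-uniform, or a point mass (a {\em noiseless} mode). At least one is of the first kind. For a noise distribution $\mu$, define
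\begin{displaymath}
K_\mu(s)=\log\frac1m\sum_{z:\,\mu(z)>0}\big(m\mu(z)\big)^s,\qquad
\mu^{(s)}(z)=\frac1m\big(m\mu(z)\big)^s e^{-K_\mu(s)},\qquad I(\mu)=\log m-H(\mu).
\end{displaymath}
Then $K_\mu(1)=0$, $K_\mu''>0$ for modes of the first kind, and
\begin{equation} \label{eqTilt}
I(\mu^{(s)})=sK_\mu'(s)-K_\mu(s),\qquad D(\mu^{(s)}\,\|\,\mu)=(s-1)K'_\mu(s)-K_\mu(s).
\end{equation}
A subscript $j$ stands for $\mu_j$. For a distribution $q$ on the modes and $s\geq1$, the {\em state $(q,s)$} is
\begin{displaymath}
Q(j,a)=q_j/m,\qquad \Phi(j,a\,|\,y)=q_j\,\mu_j^{(s)}(y-a).
\end{displaymath}
The parameter $s$ plays no role in iteration B. Every mode produces a uniform output, so
\begin{equation} \label{eqIEr}
I(Q\circ P)=\sum_j q_jI(\mu_j),\qquad
E_r(R,Q)=\max_{0\leq\rho\leq1}\Big\{-(1+\rho)\log\sum_jq_je^{K_j(1/(1+\rho))}-\rho R\Big\}.
\end{equation}

For $\sigma\geq1$, define $\rho$ and the functions $f_\mu(s,\sigma)$, $g_\mu(s,\sigma)$ as follows:
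\begin{displaymath}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 & \rho & f_\mu & g_\mu\\ \hline
\text{A} & (\sigma-1)/s & \big(K_\mu(\sigma)-\rho K_\mu(s)\big)/(1+\rho) & sK_\mu'(\sigma)-K_\mu(s)\\
\text{B} & (\sigma-1)/\sigma & K_\mu(\sigma) & \sigma K_\mu'(\sigma)-K_\mu(\sigma)
\end{array}
\end{displaymath}
Here and in the next two lemmas, upper signs refer to A and lower signs to B. Put
\begin{equation} \label{eqG}
Z=\sum_jq_je^{f_j},\qquad q'_j=q_je^{f_j}/Z,\qquad G(q,s,\sigma)=\sum_jq'_jg_j\mp D(q'\,\|\,q).
\end{equation}
Since $D(q'\,\|\,q)=\sum_jq_j'f_j-\log Z$, the function $G$ is continuous up to the boundary of the simplex. Also, $D(q'\,\|\,q)$ is at most the largest difference $f_i-f_j$ on the support of $q$.

\medskip
\begin{lemma} \label{lemStep}
{\em Let $q>0$. Suppose that $G(q,s,\sigma)=T$, or that $\sigma=1$ and $G(q,s,1)\geq T$. Then the iteration takes $(q,s)$ to $(q',\sigma)$, with multiplier $\rho$ and exponent}
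\begin{equation} \label{eqExp}
\hat E\,=\,\rho T-(1\pm\rho)\log Z\,=\,D(q'\,\|\,q)+\sum_jq_j'D(\mu_j^{(\sigma)}\,\|\,\mu_j).
\end{equation}
{\em At most one $\sigma\geq 1$ has this property.}
\end{lemma}

\begin{pf}
Let $U^\sigma(j,a,y)=q'_j\mu_j^{(\sigma)}(y-a)/m$. Let $J(U)$ denote $\Gamma_\Phi(U)$ in A and $D(U\,\|\,Q\times U_y)$ in B. Substitution gives $J(U^\sigma)=G(q,s,\sigma)$ and the pointwise identities
\begin{displaymath}
\text{A:}\;\; QP\Phi^\rho=Z^{1+\rho}\,U^\sigma(U^\sigma_x)^\rho,\qquad\quad
\text{B:}\;\; Q^{1-\rho}P=(ZU^\sigma)^{1-\rho}(U^\sigma_y)^\rho .
\end{displaymath}
Hence, for $U\ll Q\circ P$,
\begin{equation} \label{eqLagr}
D(U\,\|\,Q\circ P)-\rho J(U)+(1\pm\rho)\log Z=
\begin{cases}
D(U\,\|\,U^\sigma)+\rho D(U_x\,\|\,U_x^\sigma) & \text{in A},\\
(1-\rho)D(U\,\|\,U^\sigma)+\rho D(U_y\,\|\,U_y^\sigma) & \text{in B}.
\end{cases}
\end{equation}
So $U^\sigma$ is the unique minimizer of $D(U\,\|\,Q\circ P)-\rho\,(J(U)-T)$. This expression is a lower bound on the objective of (\ref{eqA}) or (\ref{eqB}) at every feasible $U$. By assumption, $U^\sigma$ is feasible and makes the bound tight. Therefore $U^*=U^\sigma$, which gives the next state and (\ref{eqExp}). Different values of $\sigma$ give different $U^\sigma$, so $\sigma$ is unique.
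\end{pf}

A noiseless mode, however small its weight, ensures convergence.

\medskip
\begin{lemma} \label{lemConv}
{\em Let $T<\log m$ and let one mode be noiseless. Suppose the initial state has $q>0$ and $G(q,s,\sigma)>T$ for some $\sigma$. Then all the states have the form $(q(l),s(l))$, and $\hat E_l\to0$. In iteration A all the states are regular and (\ref{eqCond}) holds.}
\end{lemma}

\begin{pf}
If $G>T$ for some $\sigma$, then by continuity Lemma~\ref{lemStep} applies, and in A the state is regular. We check that the next state has the same property. In B this is true of every positive state: as $\sigma\to\infty$, $q'$ concentrates on the noiseless mode, and $\liminf G\geq\log m$. In A the new matrix $\Phi'$ satisfies $\Gamma_{\Phi'}(U^*)=I(U^*)\geq T$. Replace the noise of each mode in $U^*$ by a most likely value. This gives $\tilde U$ with $\Gamma_{\Phi'}(\tilde U)>T$. By (\ref{eqLagr}) at the new state $(Q',\Phi')$, we have $G\geq\Gamma_{\Phi'}(\tilde U)-D(\tilde U\,\|\,Q'\circ P)/\rho$, which exceeds $T$ for large $\sigma$.

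The noiseless mode $*$ has $K_*(s)=(s-1)\log m$, and so $(1\pm\rho)f_*=\rho\log m$. By (\ref{eqExp}),
\begin{displaymath}
\log\frac{q_*(l+1)}{q_*(l)}\,=\,\frac{\rho_l(\log m-T)+\hat E_l}{1\pm\rho_l}.
\end{displaymath}
These non-negative terms have a finite sum, because $q_*\leq1$. Thus $\sum_l\rho_l<\infty$ and $\hat E_l\to0$. In A it follows that $s(l+1)=1+\rho_ls(l)\to1$ and $f_j=O(\rho_l)$. So every $q_j(l)$ has a positive limit, and (\ref{eqCond}) holds.
\end{pf}

Next we arrange for the modes to take over one after another. Let $\mu_0,\ldots,\mu_N$ be positive and non-uniform, let $S_0,\ldots,S_N\subset(1,\infty)$ be compact intervals, and put $S_{-1}=S_0$. We call this a {\em chain} if, for every $j$ and every $s\in S_{j-1}\cup S_j$:
\begin{itemize}
\item[(C1)] for all $\sigma\in S_j$, we have $f_i>f_j$ for every $i>j$, and $f_j>f_{j-1}$ if $j\geq1$;
\item[(C2)] $G(q,s,\min S_j)<T<G(q,s,\max S_j)$ for every $q$ supported on $\{i:|i-j|\leq1\}$.
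\end{itemize}
Nothing is assumed about $f_i$ for $i<j-1$. A mode that has been displaced may start growing again, and the construction must finish before it returns.

\medskip
\begin{lemma} \label{lemChain}
{\em Append a noiseless mode to a chain, and let $T<\log m$, $s(0)\in S_0$, $\eta>0$ and $d\in\mathbb{N}$. There is a positive rational $q(0)$, satisfying the assumption of Lemma~\ref{lemConv}, and there are successive disjoint windows $W_0\ni0,\,W_1,\ldots,W_N$, each of $d$ consecutive iterations, such that}
\begin{displaymath}
q_j(l)>1-\eta,\qquad s(l),\,s(l+1)\in S_j,\qquad\forall\, l\in W_j .
\end{displaymath}
\end{lemma}

\begin{pf}
First leave out the noiseless mode. By compactness, the inequalities in (C1) hold with a margin $\gamma>0$, and all the differences $|f_i-f_j|$ are bounded by some $M>0$ for $s,\sigma\in\bigcup_jS_j$. Decrease $\eta$ so that (C2) holds whenever $q$ gives mass at least $1-\eta$ to $\{i:|i-j|\leq1\}$. Increase $d$ so that $Ne^{-\gamma d}<\eta$. Define, backwards from $j=N$,
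\begin{displaymath}
d_j\,=\,3d+\lceil M/\gamma\rceil\sum_{i>j}d_i ,
\end{displaymath}
and put $t_0=0$, $t_{j+1}=t_j+d_j$. {\em Phase $j$} consists of the times $t_j\leq l<t_{j+1}$.

Let ${\cal S}$ be the box of all sequences $(s(1),\ldots,s(t_{N+1}))$ such that $s(l+1)\in S_j$ for $l$ in phase $j$. For such a sequence define $h_i(l)$, $0\leq l\leq t_{N+1}$, by
\begin{displaymath}
h_i(t_i)=0,\qquad h_i(l+1)-h_i(l)=(f_i-f_j)\big(s(l),s(l+1)\big)\quad\text{for $l$ in phase $j$},
\end{displaymath}
and let $q_i(l)\propto e^{h_i(l)}$. These weights depend continuously on the sequence, and $q(l+1)$ is obtained from $q(l)$ by (\ref{eqG}) with $(s,\sigma)=(s(l),s(l+1))$. We have $h_i=0$ on $[t_i,t_{i+1}]$. Elsewhere, (C1) gives
\begin{displaymath}
h_i(l)\,\leq\,
\begin{cases}
-\gamma\,(t_i-l), & l\leq t_i,\\
-\gamma\,(l-t_{i+1}), & t_{i+1}\leq l\leq t_{i+2},\\
-\gamma d_{i+1}+M\sum_{j>i+1}d_j\,\leq\,-3\gamma d, & l\geq t_{i+2}.
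\end{cases}
\end{displaymath}
Since some $h_j(l)$ is zero at every time, we conclude that
\begin{equation} \label{eqSmall}
q_i(l)\leq e^{-\gamma d}\quad\text{whenever $l$ is at distance at least $d$ from } [t_i,t_{i+1}].
\end{equation}

In particular, in phase $j$ the modes with $|i-j|\geq2$ have total mass below $\eta$. So the equation $G(q(l),s(l),\sigma)=T$ has a root $\tilde s(l+1)$ in the interior of $S_j$. The root is unique by Lemma~\ref{lemStep}, and therefore depends continuously on the sequence. By Brouwer's theorem, the map $s\mapsto\tilde s$ of ${\cal S}$ into itself has a fixed point. By Lemma~\ref{lemStep}, at the fixed point $(q(l),s(l))$ is a true trajectory. By (\ref{eqSmall}), the windows $W_0=[0,d)$ and $W_j=[t_j+d,\,t_j+2d)$, $j\geq 1$, have the required property.

At each of these finitely many states, the inequalities of (C2) are strict. Near each of them the next state is thus a continuous function of the current one, also when the noiseless mode is given a small weight. So $q(0)$ can be replaced by a nearby positive rational vector. The assumption of Lemma~\ref{lemConv} holds with $\sigma=\max S_0$.
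\end{pf}

It remains to find chains. Let $n_\nu$ be the number of most likely values of $\nu$. Call a noise distribution {\em admissible} if
\begin{displaymath}
\nu(0)\geq\cdots\geq\nu(m-1)>0,\qquad I(\nu)<T<\log(m/n_\nu).
\end{displaymath}
The ordering is only a labeling. Positivity and the last inequality are the non-degeneracy mentioned in Section~\ref{Intro}. As $s$ grows from $0$, $I(\nu^{(s)})$ increases strictly from $0$ to $\log(m/n_\nu)$. So there is a unique $s_\nu>1$ with $I(\nu^{(s_\nu)})=T$. Define
\begin{displaymath}
E(\nu)\,\triangleq\,D(\nu^{(s_\nu)}\,\|\,\nu)\,=\,T-K_\nu'(s_\nu)\,\in\,(0,T).
\end{displaymath}
By Lemma~\ref{lemStep}, this is the correct-decoding exponent (\ref{eqB}) of the additive-noise channel $\nu$ with uniform input. We write $E_r(R,\nu)$ for its error exponent. Convexity of $K_\nu$ gives
\begin{gather}
K_\nu(s)\,\geq\, s\big(T-E(\nu)\big)-T,\quad\text{with equality at } s=s_\nu, \label{eqTangent}\\
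T-\log\big(m\nu(0)\big)\,\leq\, E(\nu)\,\leq\, T-I(\nu). \label{eqBounds}
\end{gather}

\begin{lemma} \label{lemPath}
{\em Let $\nu_1,\ldots,\nu_p$ be admissible, with $E(\nu_1)>\cdots>E(\nu_p)$. For every sufficiently small $w>0$ there is a chain of admissible modes, with $S_j=[s_{\mu_j}-w,\,s_{\mu_j}+w]$, which starts with $\nu_1$ and contains $\nu_1,\ldots,\nu_p$ in this order.}
\end{lemma}

\begin{pf}
We first join the distributions by a path. A convex combination $\nu$ of $\nu_i$ and $\nu_{i+1}$ is admissible. So is $\nu^{(b)}$ for $0<b<s_\nu$, and
\begin{displaymath}
E(\nu^{(b)})\,=\,T-bK_\nu'(s_\nu)+K_\nu(b).
\end{displaymath}
This has a negative derivative in $b$ and runs from $T$ to $0$. By the implicit function theorem, $b$ can be chosen smoothly along the segment, with $b=1$ at its ends, so that $E(\nu^{(b)})$ varies linearly. Concatenation gives a Lipschitz path $\nu[\tau]$ of admissible distributions through $\nu_1,\ldots,\nu_p$, defined on a compact interval, with $E(\nu[\tau])=E(\nu_1)-\tau$. Below, a subscript $\tau$ stands for $\nu[\tau]$, and $(s,\sigma)$ ranges over $[1,\,1+\max_\tau s_\tau]^2$.

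Let $\tau<\tau'$. By (\ref{eqTangent}), $K_{\tau'}(s_\tau)-K_\tau(s_\tau)\geq s_\tau(\tau'-\tau)$. On the diagonal, $f(s,s)$ equals $K(s)/(2s-1)$ in A and $K(s)$ in B. Hence
\begin{displaymath}
(f_{\tau'}-f_\tau)(s_\tau,s_\tau)\,\geq\,(\tau'-\tau)/2 .
\end{displaymath}
The function $f_\nu(s,\sigma)$ is smooth in $(\nu,s,\sigma)$, so the gradient of $f_{\tau'}-f_\tau$ is $O(\tau'-\tau)$ uniformly. For all small $w$, therefore,
\begin{equation} \label{eqOrder}
f_{\tau'}(s,\sigma)>f_\tau(s,\sigma)\qquad\text{if }\;\tau'>\tau,\;\; |s-s_\tau|\leq2w,\;\;|\sigma-s_\tau|\leq2w .
\end{equation}
At $s=\sigma=s_\tau$, in both A and B, we have $g_\tau=T$, $\partial_sg_\tau=0$ and $\partial_\sigma g_\tau=s_\tau K_\tau''(s_\tau)>0$. By Taylor's theorem, for every small $w$ there is $\delta>0$ such that, for all $\tau$,
\begin{equation} \label{eqMargin}
g_\tau(s,s_\tau-w)\leq T-\delta,\qquad g_\tau(s,s_\tau+w)\geq T+\delta\qquad\text{if }\;|s-s_\tau|\leq2w .
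\end{equation}

Take $\mu_j=\nu[\tau_j]$, for a partition $0=\tau_0<\cdots<\tau_N$ that includes all the $\nu_i$. Make it so fine that neighboring modes differ by at most $w$ in $s_\tau$, and by less than $\delta/3$ in $f$ and in $g$. Every point of $S_{j-1}\cup S_j$ is then within $2w$ of the centers of both intervals, so (\ref{eqOrder}) gives (C1). For $q$ supported on $\{i:|i-j|\leq1\}$ we have $|G-g_j|<\delta/3+2\delta/3$, so (\ref{eqMargin}) gives (C2).
\end{pf}

We can now prescribe a trajectory.

\medskip
\begin{thm} \label{thmMain}
{\em Fix iteration A or B. Let $\nu_1,\ldots,\nu_p$ be admissible distributions on $\mathbb{Z}_m$ with $E(\nu_1)>\cdots>E(\nu_p)$, and let $\epsilon>0$, $d\in\mathbb{N}$. There exist a channel $P$ with $m$ outputs and $C=\log m>T$, and an initial state with uniform $Q_0$, such that:}
\begin{itemize}
\item[(i)] {\em There are $p$ successive windows of $d$ consecutive iterations, the first starting at $l=0$, such that throughout the $i$-th window}
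\begin{displaymath}
|\hat E_l-E(\nu_i)|<\epsilon,\qquad |I(Q_l\circ P)-I(\nu_i)|<\epsilon,\qquad \sup_{R\geq 0}|E_r(R,Q_l)-E_r(R,\nu_i)|<\epsilon .
\end{displaymath}
\item[(ii)] {\em $\hat E_l\to0$. In iteration A, all the states are regular and (\ref{eqCond}) holds.}
\item[(iii)] {\em The initial state has zero update exponent on a channel $P'$ with $\max_xD\big(P'(\cdot\,|\,x)\,\|\,P(\cdot\,|\,x)\big)<E(\nu_1)+\epsilon$.}
\end{itemize}
\end{thm}

\begin{pf}
Take the chain of Lemma~\ref{lemPath}, with $w$ so small that $|D(\nu_i^{(\sigma)}\,\|\,\nu_i)-E(\nu_i)|<\epsilon/2$ for $|\sigma-s_{\nu_i}|\leq w$ and all $i$. Apply Lemma~\ref{lemChain} with $s(0)=s_{\nu_1}+w$. The noiseless mode gives $C=\log m$. The channel does not depend on $\eta$, and the expressions (\ref{eqIEr}) and (\ref{eqExp}) are continuous in $q$. So (i) holds for small $\eta$. Lemma~\ref{lemConv} gives (ii).

For (iii), obtain $P'$ by replacing the noise of mode $0$ with $\nu_1^{(s(0))}$. As $\eta\to0$, $\Gamma_{\Phi_0}(Q_0\circ P')$ tends to $I(\nu_1^{(s(0))})>T$. Thus $U=Q_0\circ P'$ gives a zero exponent on $P'$ in A, and by (\ref{eqGamma}) also in B.

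Finally, write the rational weights $q_j(0)$ with a common denominator, and replace each mode by as many equally weighted copies as its numerator. This makes $Q_0$ uniform. By (\ref{eqG}), the copies keep equal weights, and their total weight evolves as before.
\end{pf}

{\em Example:} All quantities here are in bits. Let $m=3$, $R=0.4$, $T=0.66$, and
\begin{displaymath}
\nu_1=(0.501,\;0.498,\;0.001),\qquad \nu_2=(2/3,\;1/6,\;1/6).
\end{displaymath}
Then $I(\nu_1)\approx0.5746$, and (\ref{eqBounds}) gives $0.072<E(\nu_1)<0.086$. Taking $\rho=1$ in (\ref{eqIEr}) gives $E_r(R,\nu_1)>0.122$. The distribution $\nu_2^{(3/2)}=(0.8,\,0.1,\,0.1)$ has $I(\nu_2^{(3/2)})>0.663>T$, so $E(\nu_2)\leq D(\nu_2^{(3/2)}\,\|\,\nu_2)<0.064$. Theorem~\ref{thmMain} therefore applies. The update exponent starts below the error exponent, and yet the mutual information falls to about $I(\nu_2)=1/3<R$. Since $0.086<\min\{R,\,T-R\}$, Proposition~\ref{propType} shows that the stochastic scheme reaches this state too.

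\section{Safety of iterations} \label{Safety}

By (\ref{eqMono}), the iteration is safe if $\hat E_0$ is below the exponent of every unreliable state. We bound that exponent first, and then show that asymptotically no better guarantee exists. Define
\begin{displaymath}
\lambda(c)\,\triangleq\,T\log\frac Tc-T+c,\qquad 0<c<T .
\end{displaymath}
This function decreases strictly from $+\infty$ to $0$.

\medskip
\begin{prop} \label{propBound}
{\em For every channel with $\min\{|{\cal X}|,|{\cal Y}|\}\leq k$ and every $Q$ with $I(Q\circ P)\leq R$,}
\begin{displaymath}
E_c(T,Q)\,\geq\,\frac{\lambda(R)-o(1)}{\log k},\qquad k\to\infty,
\end{displaymath}
{\em where the term $o(1)$ depends only on $k$, $R$ and $T$.}
\end{prop}

\begin{pf}
Let $V=Q\circ P$, and let $\imath=\log\big(P(y\,|\,x)/V(y)\big)$ on the support of $V$. Then
\begin{equation} \label{eqMoments}
\mathbb{E}_V\,\imath\leq R,\qquad \mathbb{E}_V\,e^{-\imath}\leq1,\qquad \mathbb{E}_V\,e^{\imath}=\sum_{x,\,y}V(x\,|\,y)V(y\,|\,x)\leq k .
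\end{equation}
Let $U$ attain $E=E_c(T,Q)$. We have $D(U\,\|\,Q\times U_y)\leq D(U\,\|\,Q\times V_y)=D(U\,\|\,V)+\mathbb{E}_U\,\imath$. So (\ref{eqB}) gives both $D(U\,\|\,V)\leq E$ and $\mathbb{E}_U\,\imath\geq T-E$. By the variational inequality for the divergence, for $t>0$,
\begin{equation} \label{eqDV}
t(T-E)\,\leq\, E+\log\mathbb{E}_V\,e^{t\imath}\,\leq\, E+\mathbb{E}_V\,e^{t\imath}-1 .
\end{equation}

Put $M=\log k+2\log\log k$ and $t=M^{-1}\log(T/R)$, with $k$ so large that $M>1$ and $t\leq1$. The function $(e^v-1-v)/v^2$ is positive and increasing on $\mathbb{R}$. Hence $(e^{tu}-1-tu)/(e^{-u}-1+u)$ increases in $u$, and for all real $u$,
\begin{displaymath}
e^{tu}-1-tu\,\leq\,\frac{e^{tM}-1-tM}{M-1}\,\big(e^{-u}-1+u\big)+e^{tM}e^{u-M}.
\end{displaymath}
Indeed, the first term suffices for $u\leq M$ and the second for $u>M$. Substituting $u=\imath$ and using (\ref{eqMoments}) and (\ref{eqDV}), we obtain
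\begin{displaymath}
(1+t)E\,\geq\,\frac{(T-R)\log(T/R)}{M}-\frac{T-R-R\log(T/R)}{M-1}-\frac{T}{R\log^2k}\,=\,\frac{\lambda(R)-o(1)}{\log k}.
\end{displaymath}
Since $t\to0$, the claim follows.
\end{pf}

The matching modes carry a lot of information on rare occasions. Let $L=\log m$, $0<c<T$ and $0<\beta\leq1$. The distribution $\omega_{c,\beta}$ spreads the mass $\pi=c/(\beta L)$ evenly over the first $\lceil m^{1-\beta}\rceil$ letters, and the rest evenly over the others.

\medskip
\begin{lemma} \label{lemRare}
{\em Let $\omega=\omega_{c,\beta}$ and $\kappa(\theta)=(c/\beta)(e^{\beta\theta}-1)$. As $m\to\infty$, uniformly for bounded $\theta$,}
\begin{equation} \label{eqScale}
LK_\omega(1+\theta/L)\to\kappa(\theta),\qquad K'_\omega(1+\theta/L)\to\kappa'(\theta).
\end{equation}
{\em Moreover, $\omega$ is admissible for large $m$, $I(\omega)\to c$, and $LE(\omega)\to\lambda(c)/\beta$.}
\end{lemma}

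\begin{pf}
With $\alpha=\lceil m^{1-\beta}\rceil/m$,
\begin{displaymath}
e^{K_\omega(1+\theta/L)}=\pi\Big(\frac\pi\alpha\Big)^{\theta/L}+(1-\pi)\Big(\frac{1-\pi}{1-\alpha}\Big)^{\theta/L}=1+\pi\big(e^{\beta\theta}-1\big)+o(1/L).
\end{displaymath}
This gives the first limit pointwise. The functions are convex and the limit is smooth, so both the values and the derivatives converge locally uniformly. By (\ref{eqTilt}), $I(\omega^{(1+\theta/L)})\to ce^{\beta\theta}$. In particular $I(\omega)\to c$. Since also $\pi>\alpha$ and $\log(1/\alpha)>T$ for large $m$, $\omega$ is admissible. Finally, $L(s_\omega-1)\to\theta^*=\beta^{-1}\log(T/c)$, and so $LE(\omega)\to\theta^*\kappa'(\theta^*)-\kappa(\theta^*)=\lambda(c)/\beta$.
\end{pf}

\begin{cor} \label{corLoss}
{\em Fix iteration A or B, and $0<\epsilon<T$. There exist a channel with $C>T$ and an initial state with uniform $Q_0$, for which (ii) of Theorem~\ref{thmMain} holds, (iii) holds with a divergence below $\epsilon$, and}
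\begin{displaymath}
\hat E_0<\epsilon,\qquad E_r(R,Q_0)>T-R-\epsilon\;\;\;\forall R,\qquad I(Q_l\circ P)<\epsilon\;\;\text{for some } l .
\end{displaymath}
\end{cor}

\begin{pf}
Let $\nu_2=\omega_{\epsilon/2,\,1}$. Let $\nu_1$ be a positive, strictly decreasing perturbation of the uniform distribution on the first $\lceil me^{-T+\epsilon/2}\rceil$ letters. If the perturbation vanishes fast enough as $m\to\infty$, then $I(\nu_1)$, $\log(m\nu_1(0))$ and $-2K_{\nu_1}(1/2)$ all tend to $T-\epsilon/2$. So $E(\nu_1)\to\epsilon/2$ by (\ref{eqBounds}), while $E(\nu_2)\to0$ and $I(\nu_2)\to\epsilon/2$. Apply Theorem~\ref{thmMain} for large $m$ with accuracy $\epsilon/4$, and take $\rho=1$ in (\ref{eqIEr}).
\end{pf}

\begin{thm} \label{thmSharp}
{\em Fix iteration A or B, rates $0<R<T$, and $\Lambda,\epsilon>0$. The following holds for all sufficiently large $k$.}
\begin{itemize}
\item[(a)] {\em Let $\Lambda<\lambda(R)$. On every channel with $\min\{|{\cal X}|,|{\cal Y}|\}\leq k$, if $\hat E_0\leq\Lambda/\log k$, then $I(Q_l\circ P)>R$ for all $l$.}
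\item[(b)] {\em Let $\Lambda>\lambda(R)$. There exist a channel with $\max\{|{\cal X}|,|{\cal Y}|\}\leq k$ and $C>T$, and an initial state with $Q_0>0$, for which (ii) of Theorem~\ref{thmMain} holds and}
\begin{displaymath}
\hat E_0\leq\Lambda/\log k,\qquad \hat E_0<\epsilon\,E_r(R,Q_0),\qquad I(Q_0\circ P)>T-\epsilon,
\end{displaymath}
{\em but $I(Q_l\circ P)<R$ for some $l$.}
\end{itemize}
\end{thm}

\begin{pf}
Part (a) follows from (\ref{eqMono}) and Proposition~\ref{propBound}. For (b) we build a chain whose length does not depend on $m$.

Choose $c_1<R$ and $e_0$, $e_1$ with $\lambda(c_1)<e_1<e_0<\Lambda$. Since $\lambda(c)\to0$ as $c\to T$, there is $c_0$ with $\max\{R,\,T-\epsilon\}<c_0<T$ and
\begin{equation} \label{eqC0}
\frac{e_0}{\lambda(c_0)}\Big(c_0-R-R\log\frac{c_0}{R}\Big)\,>\,\frac\Lambda\epsilon .
\end{equation}
For $0\leq\tau\leq1$, let $c_\tau$ and $e_\tau$ be the linear interpolations, and put
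\begin{displaymath}
\beta_\tau=\lambda(c_\tau)/e_\tau\in(0,1),\qquad \theta_\tau=\beta_\tau^{-1}\log(T/c_\tau)>0 .
\end{displaymath}
Let $\kappa_\tau$ be the function of Lemma~\ref{lemRare} for $(c_\tau,\beta_\tau)$. Then $\kappa_\tau'(\theta_\tau)=T$, and $\kappa_\tau(\theta)\geq\theta T-e_\tau$ with equality at $\theta_\tau$. Hence, for $\tau<\tau'$,
\begin{displaymath}
\kappa_{\tau'}(\theta_\tau)-\kappa_\tau(\theta_\tau)\,\geq\,(e_0-e_1)(\tau'-\tau).
\end{displaymath}
The derivative of $\kappa_{\tau'}-\kappa_\tau$ is $O(\tau'-\tau)$ on bounded sets. So we can fix $0<w<\min_\tau\theta_\tau$ such that
\begin{align}
&\kappa_{\tau'}(\theta)>\kappa_\tau(\theta) &&\text{if }\;\tau'>\tau,\;\;|\theta-\theta_\tau|\leq2w, \label{eqKappa}\\
&\theta\kappa_0'(\theta)-\kappa_0(\theta)<\Lambda &&\text{if }\;|\theta-\theta_0|\leq w. \label{eqStart}
\end{align}
Fix also a partition $0=\tau_0<\cdots<\tau_N=1$ with $|\theta_{\tau_j}-\theta_{\tau_{j-1}}|<w$. Nothing chosen so far depends on $k$.

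Now let $m=\lfloor k/(N+2)\rfloor$, so that $L/\log k\to1$, and put
\begin{displaymath}
\mu_j=\omega_{c_{\tau_j},\,\beta_{\tau_j}},\qquad S_j=\big\{1+\theta/L:\;|\theta-\theta_{\tau_j}|\leq w\big\}.
\end{displaymath}
For $s$ and $\sigma=1+\theta/L$ in $\bigcup_jS_j$, both $\rho$ and $K_j(s)$ are $O(1/L)$. By (\ref{eqScale}), in both A and B,
\begin{displaymath}
Lf_j\to\kappa_{\tau_j}(\theta),\qquad g_j\to\kappa'_{\tau_j}(\theta),\qquad D(q'\,\|\,q)\to0,
\end{displaymath}
uniformly. For large $m$, (C1) therefore follows from (\ref{eqKappa}). Condition (C2) follows because $\kappa'_{\tau_i}$ is strictly increasing and equals $T$ at $\theta_{\tau_i}$, where $|\theta_{\tau_i}-\theta_{\tau_j}|<w$ for $|i-j|\leq1$.

Apply Lemmas~\ref{lemChain} and~\ref{lemConv}, with $\eta$ vanishing sufficiently fast as $m\to\infty$. The channel has $(N+2)m\leq k$ inputs and capacity $\log m>T$. By (\ref{eqIEr}), the mutual information tends to $c_0$ at $l=0$, and to $c_1<R$ in the window $W_N$. By (\ref{eqExp}), (\ref{eqTilt}) and (\ref{eqStart}), $\limsup L\hat E_0<\Lambda$. Lastly, in (\ref{eqIEr}) take $1/(1+\rho)=1-\theta/L$ with $\theta=\beta_0^{-1}\log(c_0/R)$. This gives
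\begin{displaymath}
\liminf_{k\to\infty} L\,E_r(R,Q_0)\,\geq\,-\kappa_0(-\theta)-\theta R,
\end{displaymath}
which is the left side of (\ref{eqC0}).
\end{pf}

\section{Discussion} \label{Discussion}

Suppose the system has zero update exponent on a channel $P'$, which then changes to $P$. Substituting $U=Q_0\circ P'$ shows that $\hat E_0\leq D(Q_0\circ P'\,\|\,Q_0\circ P)$. By Theorem~\ref{thmSharp}(a), a change of divergence below $(\lambda(R)-o(1))/\log k$ keeps the error exponent positive at every iteration. This supports the picture of \cite{TZ18} for changes that are small on that scale. Part (b) shows that the bound on $\hat E_0$ cannot be relaxed, even if the initial error exponent exceeds $\hat E_0$ by any given factor.

Without a bound on the alphabets, no change is small enough. In Corollary~\ref{corLoss} with $\epsilon<\min\{R,\,T-R\}$, a system that ignored the change would keep an error exponent above $T-R-\epsilon$ forever. By Proposition~\ref{propType}, the adaptive scheme of \cite{TZ18} instead uses, for exponentially many blocks, a code whose error probability tends to one. The outage is temporary, since the exponent does converge to zero. No theorem of \cite{TZ18}, \cite{TZ20} or \cite{TSZ20} is contradicted.

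One might hope for a better guarantee from a second monotone quantity. Let $\Psi(Q,P)$ be continuous in $Q$, unaffected by unused input letters, and non-decreasing along every trajectory of one of the iterations. Write $\Psi(\nu)$ for its value on an additive-noise channel with uniform input. Lemmas~\ref{lemChain} and~\ref{lemPath}, with $\eta\to0$, show that $E(\nu)>E(\nu')$ forces $\Psi(\nu)\leq\Psi(\nu')$ for admissible $\nu$, $\nu'$. On these channels, then, $\Psi$ can never reverse the ordering given by the exponent.

The examples are worst-case ones. Theorem~\ref{thmMain} gives no bound on the number of input letters, and Theorem~\ref{thmSharp}(b), which does bound it, uses a non-uniform $Q_0$. Proposition~\ref{propType} concerns iteration A and a fixed number of updates as $n\to\infty$. The exact threshold for a fixed alphabet size remains open.

\end{document}
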